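\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,natbib,booktabs}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{On the Power of Response-Adaptive Targeting Strategies\\ in Multi-Treatment Experiments}
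\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A response-adaptive trial is commonly built from a target allocation and a mechanism that converges to it. We study how much power adaptation can deliver, in terms of error exponents, for a fixed number of patients, $K$ arms from an exponential family and an arbitrary composite null hypothesis. To each target we attach an explicit power profile, which gives a type~II exponent at every alternative and every type~I exponent. We prove that a convex profile is attained by some adaptive trial if and only if it lies below the profile of a target. It is attained by adding a safeguard to any targeting mechanism. If the mechanism tracks the target, the safeguard stays inactive with probability tending to one, so asymptotic normality and efficiency are preserved. This yields the exact minimax exponent of the expected $p$-value for any two composite hypotheses. For testing homogeneity of $K\geq3$ Gaussian arms, we show that converging to the ``power-optimal'' Tymofyeyev allocation is uniformly worse than equal allocation. Another explicit target detects a difference $\delta$ between any two arms with about $\sigma^2(2z_\alpha+\sqrt{2K}z_\beta)^2/\delta^2$ patients. This sample size is asymptotically minimal among all adaptive trials for even $K$, and within $3\%$ of the minimum for odd $K$.
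\end{abstract}

\section{Introduction}

One of the main arguments for response-adaptive randomization (RAR) is that it may reach a given power with fewer patients. Whether it does so in multi-arm trials is a recurring point of debate \citep{Robertson23}. The standard construction has two steps. One first computes the allocation that would be optimal if the parameters were known, as \citet{Tymofyeyev07} did for the homogeneity test. One then steers the assignments towards an estimate of this \emph{target}.

The second step is well understood. The designs of \citet{HuZhang04} and \citet{Hu09} converge to a smooth target, the latter with minimal asymptotic variance for two arms. \citet{Yagouti26} obtain this property for a whole family of multi-arm designs, the Rebalancing Targeting Strategies (RTS), and cover sparse targets by forced exploration (RTS-FE); see also \citet{Alkhnefr25} and \citet{Zhang26}. The interest of a small variance comes from its link with power \citep{HuRosenberger03}. Yet the last experiment of \citet{Yagouti26} finds that targeting the allocation of maximal power gives less power than uniform sampling. This raises three questions. What power can be obtained from a given target? Could an adaptive trial of some other kind do better? Which target should be used?

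Under a fixed alternative the type~II error is typically exponentially small, so we compare designs through error exponents. For two simple hypotheses, adaptation does not improve these exponents \citep{Hayashi09}. For finitely many hypotheses it can: \citet{Nitinawarat13} give upper and lower bounds, and \citet{Kartik22} treat the regime in which only one type of error is exponentially small. For composite problems, tracking a target is optimal when the sample size is random \citep{Chernoff59,Garivier16}, but this theory does not carry over to a fixed sample size \citep{Degenne23,Goldberger26,LiWan26}. The closest work to ours is that of \citet{Komiyama22} on best arm identification. They bound the exponent of any algorithm by that of an idealized allocation depending on the final empirical means, and they prove attainability for a possibly smaller, multi-batch version of this bound. Adaptive tests of a global null were also studied by \citet{Imbens26}, with regret guarantees, and by \citet{Sandoval26}, with guarantees on the growth of evidence and on the rejection time. We are not aware of an exact characterization for general composite hypotheses when both errors are exponentially small.

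\paragraph*{Contributions}
We attach to every target $\rho$ an explicit function $b_\rho(\Theta,a)$, a type~II exponent at the alternative $\Theta$ for the level $e^{-na}$. Our main result, Theorem~\ref{thm:main}, states that a function $b(\Theta,a)$ that is convex and non-increasing in $a$ is attained by some adaptive trial if and only if $b\leq b_\rho$ for some $\rho$. The null hypothesis is an arbitrary compact set, and the target may be sparse or discontinuous. An optimization over all sequential assignment rules and all tests is thus reduced to the choice of a target. For the expected $p$-value, this gives an exact min--max formula (Corollary~\ref{cor:minimax}).

The profile $b_\rho$ is attained by a \emph{Safeguarded Targeting Strategy} (STS). It runs an ordinary design, for instance an RTS, and switches to a second rule if a likelihood ratio becomes too large. When the ordinary design tracks the target, the switch has vanishing probability.

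We then turn to the choice of the target, and describe the results here for Gaussian arms. The exponent of a design that converges to the Tymofyeyev allocation is limited by the \emph{smallest} gap between two arms, and is dominated by that of equal allocation at every alternative (Proposition~\ref{prop:tymo}). A good target maximizes a weighted product of the noncentrality parameter and the allocation proportions. With it, a difference $\delta$ between any two arms is detected at level $\alpha$ and power $1-\beta$ with the middle one of the sample sizes
\[
\underbrace{\frac{\sigma^2(2z_\alpha+2z_\beta)^2}{\delta^2}}_{\text{extreme arms known}}
\ \leq\
\underbrace{\frac{\sigma^2(2z_\alpha+\sqrt{2K}z_\beta)^2}{\delta^2}}_{\text{adaptive}}
\ \leq\
\underbrace{\frac{\sigma^2(\sqrt{2K}z_\alpha+\sqrt{2K}z_\beta)^2}{\delta^2}}_{\text{fixed allocation}},
\]
to first order. For even $K$, no adaptive trial does better. This is a special case of a formula for linear hypotheses (Theorem~\ref{thm:size}).

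\paragraph*{Outline}
Section~\ref{sec:model} sets up the problem and Section~\ref{sec:sts} defines STS. Section~\ref{sec:analysis} states the general results and explains their proofs. Section~\ref{sec:target} compares targets and derives the sample sizes. Complete proofs are in the appendices.

\section{Model, Notation, and Assumptions}\label{sec:model}

\paragraph*{Responses}
There are $K\geq2$ arms, indexed by $[K]=\{1,\dots,K\}$. Patient $m$ receives arm $A_m$ and has response $\xi_m$. Given the past and $A_m=k$, this response has mean $\theta_k$ and density $f_{\theta_k}$ with respect to a measure $\nu$ on $\RR$. We write $\Theta=(\theta_1,\dots,\theta_K)$. Two conditions are assumed throughout.

\begin{description}
\item[Condition A] The densities form a non-degenerate exponential family, $f_\theta(y)=\exp\{\eta(\theta)y-\psi(\eta(\theta))\}$. The parameter set is $\cM=I^K$, where $I$ is a compact interval of positive length and $\eta(I)$ lies in the interior of $\{\psi<\infty\}$.
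\item[Condition B] The null hypothesis $\cH_0$ is a non-empty compact subset of $\cM$.
\end{description}

Condition A covers Bernoulli, Poisson and exponential responses, and Gaussian responses with a known common variance.

\paragraph*{Trials}
Let $\cF_m$ be generated by an independent random seed and the data of the first $m$ patients, and let $\Delta_K$ be the probability simplex. A RAR procedure draws $A_{m+1}$ from an $\cF_m$-measurable vector $p_m\in\Delta_K$. A \emph{trial of size $n$} consists of a RAR procedure, which may depend on $n$, and a $p$-value. The latter is an $\cF_n$-measurable $P_n\in[0,1]$ such that $\PP_\Theta(P_n\leq\alpha)\leq\alpha$ for all $\Theta\in\cH_0$ and $\alpha\in[0,1]$. Every level-$\alpha$ test is of the form $\{P_n\leq\alpha\}$: set $P_n=\alpha$ when it rejects and $P_n=1$ otherwise.

\paragraph*{Notation}
The vectors $N_m,S_m\in\RR^K$ hold the number of patients and the sum of the responses on each arm after $m$ patients. The likelihood is $L_m(\Theta)=\prod_{t\leq m}f_{\theta_{A_t}}(\xi_t)$, and $L_m(\cH_0)=\max_{\Theta\in\cH_0}L_m(\Theta)$. Under any RAR procedure, $L_m(x)/L_m(\Theta)$ is the density of $\PP_x$ with respect to $\PP_\Theta$ on $\cF_m$.

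Let $d(x,\theta)$ be the Kullback--Leibler divergence $\mathrm{KL}(f_x,f_\theta)$, and $\bar d$ its maximum on $I^2$. For $w\in\Delta_K$, $x,\Theta\in\cM$ and a compact $\cH\subseteq\cM$, put
\[
D_w(x,\Theta)=\sum_{k=1}^Kw_k\,d(x_k,\theta_k),\qquad D_w(x,\cH)=\min_{\Theta\in\cH}D_w(x,\Theta).
\]
We write $|\cdot|$ for the Euclidean norm and $z_\alpha$ for the standard normal quantile of order $1-\alpha$.

\paragraph*{Power profiles}
For a sequence of trials of sizes $n\to\infty$, the type~II exponent at $\Theta\in\cM$ and type~I exponent $a>0$ is
\[
\cE(\Theta,a)=\liminf_{n\to\infty}-\frac1n\log\PP_\Theta\big(P_n>e^{-na}\big).
\]

\begin{definition}
A \emph{convex profile} is a function $b:\cM\times(0,\infty)\to[0,\infty)$ that is convex and non-increasing in its second argument. It is \emph{attainable} if a single sequence of trials satisfies $\cE(\Theta,a)\geq b(\Theta,a)$ for all $\Theta$ and $a$.
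\end{definition}

Convexity is the shape of the classical trade-off between the two error exponents \citep{Blahut74}. No regularity in $\Theta$ is required.

\paragraph*{Targets}
A \emph{target} is any map $\rho:\cM\to\Delta_K$. For $s\geq0$ and $a>0$ we define
\begin{align}
r_\rho(\Theta,s)&=\inf_{x\in\cM}\big\{D_{\rho(x)}(x,\Theta)+s\,D_{\rho(x)}(x,\cH_0)\big\},\label{eq:r}\\
b_\rho(\Theta,a)&=\sup_{s\geq0}\big\{r_\rho(\Theta,s)-sa\big\}.\label{eq:b}
\end{align}
Taking $x\in\cH_0$ shows that $0\leq r_\rho\leq\bar d$, so $b_\rho$ is a convex profile. To interpret it, imagine a trial that always ends with allocation $\rho(x)$ when its empirical means are $x$. The exponent of observing $x$ under $\Theta$ would be $D_{\rho(x)}(x,\Theta)$, and that of the resulting $p$-value would be $D_{\rho(x)}(x,\cH_0)$. The profile $b_\rho(\Theta,\cdot)$ is the largest convex non-increasing curve below these pairs of exponents. Such a trial does not exist in general, because the empirical means can change after most patients have been assigned.

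\section{Safeguarded Targeting Strategy (STS)}\label{sec:sts}

Fix a target $\rho$ and a sample size $n$. The strategy has two ingredients: a statistic that decides when to intervene, and a rule that is followed afterwards.

\paragraph*{Monitoring}
Let $\bar L_m$ be the average of $L_m(x)$ under the uniform distribution on $\cM$. We compare it with
\begin{equation}\label{eq:M}
M_m=\sup_{\Theta\in\cM,\ s\geq0}\Big(L_m(\Theta)\,L_m(\cH_0)^s\,e^{m\,r_\rho(\Theta,s)}\Big)^{1/(1+s)}.
\end{equation}

\paragraph*{Linear representation}
Let $u(k,y)\in\RR^{2K}$ have $y$ in coordinate $k$, $1$ in coordinate $K+k$ and $0$ elsewhere. Then $Z_m:=(S_m,N_m)=\sum_{t\leq m}u(A_t,\xi_t)$. Define the vectors
\[
\ell(\Theta)=\big((\eta(\theta_k))_{k\in[K]},\,(-\psi(\eta(\theta_k)))_{k\in[K]}\big),\qquad
\iota=\big((0)_{k\in[K]},(1)_{k\in[K]}\big),
\]
so that $\log L_m(\Theta)=\ip{\ell(\Theta)}{Z_m}$ and $m=\ip{\iota}{Z_m}$. Let $G\subset\RR^{2K}$ be the closed convex hull of the vectors
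\begin{equation}\label{eq:gen}
\frac{\ell(\Theta)+s\,\ell(\Theta_0)+r_\rho(\Theta,s)\,\iota}{1+s},\qquad \Theta\in\cM,\ \Theta_0\in\cH_0,\ s\geq0.
\end{equation}
This set is compact, and $\log M_m=\max_{g\in G}\ip{g}{Z_m}$. Let $\Pi$ be the Euclidean projection onto $G$. For $g\in G$ and $k\in[K]$, put
\[
\Lambda_k(g)=\int e^{\ip{g}{u(k,y)}}\,d\nu(y)=\exp\{\psi(g_k)+g_{K+k}\}.
\]

\begin{definition}\label{def:sts}
Choose any RAR procedure, called the \emph{base design}, and a threshold $h\geq0$. An STS follows the base design for the first $T$ patients, where
\[
T=\min\big(n,\ \inf\{m\geq1:\ M_m>e^h\bar L_m\}\big).
\]
For $T\leq m<n$, it uses allocation probabilities that satisfy
\begin{equation}\label{eq:rule}
\sum_{k=1}^Kp_{m,k}\,\Lambda_k\big(g^{(m)}\big)\leq1,\qquad\text{where }\ g^{(m)}=\Pi\Big(\frac{Z_m-Z_T}{\sqrt n}\Big).
\end{equation}
At the end it reports
\begin{equation}\label{eq:pvalue}
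P_n=\min\Big(1,\ e^{h+C\sqrt n}\,\frac{L_n(\cH_0)}{M_n}\Big).
\end{equation}
The constant $C$ is given in \eqref{eq:C}. It depends only on $K$, $I$ and the exponential family.
\end{definition}

\begin{example}[Safeguarded RTS]
Take as base design an RTS of \citet{Yagouti26} with target $\rho$, and $h=n^{2/3}$. After time $T$, assign the next patient uniformly at random among the arms with $\Lambda_k(g^{(m)})\leq1$. Lemma~\ref{lem:arm} shows that there is always such an arm.
\end{example}

\begin{remark}
One may build the strategy from any function $r$ with $0\leq r\leq r_\rho$ in place of $r_\rho$. The proofs are unchanged, and the guarantees hold with $r$. An explicit lower bound, such as that of Proposition~\ref{prop:dt}, therefore avoids computing the infimum in \eqref{eq:r}.
\end{remark}

\section{Asymptotic Analysis of STS}\label{sec:analysis}

\subsection{Main Results}

\begin{theorem}[Attainable power profiles]\label{thm:main}
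A convex profile $b$ is attainable if and only if there is a target $\rho$ such that $b\leq b_\rho$.
\end{theorem}

Each direction follows from a more precise statement. The first one holds for every sample size.

\begin{theorem}[Power of STS]\label{thm:power}
For any target, base design, $h\geq0$ and $n\geq1$, the statistic \eqref{eq:pvalue} of an STS is a $p$-value. For all $\Theta\in\cM$ and $s\geq0$,
\begin{equation}\label{eq:moment}
\EE_\Theta\big[P_n^s\big]\leq\exp\big\{-n\,r_\rho(\Theta,s)+(1+s)(h+C\sqrt n)\big\}.
\end{equation}
In particular, if $h=o(n)$ then $\cE\geq b_\rho$.
\end{theorem}

\begin{theorem}[Every trial is limited by a target]\label{thm:converse}
For any sequence of trials with sizes tending to infinity, there is a target $\rho$ such that, for all $x,\Theta\in\cM$,
\begin{equation}\label{eq:converse}
a>D_{\rho(x)}(x,\cH_0)\quad\Longrightarrow\quad\cE(\Theta,a)\leq D_{\rho(x)}(x,\Theta).
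\end{equation}
At every $x$ where $N_n/n$ converges in $\PP_x$-probability to a constant, $\rho(x)$ is that constant. If the assignments do not depend on the responses, $\rho$ can be taken constant.
\end{theorem}

The safeguard does not disturb a base design that tracks its target.

\begin{theorem}[Preservation of the base design]\label{thm:preserve}
Let $h=h_n$ with $\sqrt n=o(h_n)$. Suppose that under $\Theta\in\cM$ the base design satisfies $\max_{m\leq n}|N_m-m\rho(\Theta)|=o_p(h_n)$. Then $\PP_\Theta(T=n)\to1$. The total variation distance between the laws of the data under the STS and under the base design tends to zero.
\end{theorem}

\begin{remark}[Asymptotic efficiency]\label{rem:efficiency}
Suppose that $\rho$ is twice differentiable on $\RR^K$ with values in $(0,1)^K$. By Theorem~4.2 of \citet{Yagouti26}, every RTS satisfies $N_n-n\rho(\Theta)=O(\sqrt{n\log\log n})$ almost surely. Theorem~\ref{thm:preserve} then applies with $h_n=n^{2/3}$. The safeguarded RTS keeps the central limit theorems of the RTS, including the minimal asymptotic variance of $N_n/n$, and it also attains $b_\rho$.
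\end{remark}

The expected $p$-value is a classical summary of power over all levels \citep{Dempster65}. Its minimax exponent, and that of every other moment, can now be computed for any testing problem.

\begin{corollary}[The value of adaptation]\label{cor:minimax}
Let $\cH_1\subseteq\cM$ be non-empty and compact, and let $s>0$. With the infimum taken over all trials of size $n$,
\begin{equation}\label{eq:minimax}
\lim_{n\to\infty}-\frac1n\log\ \inf\ \sup_{\Theta\in\cH_1}\EE_\Theta\big[P_n^s\big]
=\min_{x\in\cM}\ \max_{w\in\Delta_K}\big\{D_w(x,\cH_1)+s\,D_w(x,\cH_0)\big\}.
\end{equation}
The limit is attained by an STS whose target maps $x$ to a maximizing $w$. For trials whose assignments do not depend on the responses, the exponent is at most the same expression with the minimum and the maximum exchanged.
\end{corollary}

\subsection{Proof Sketch}

Theorem~\ref{thm:converse} is a change of measure of the kind used by \citet{Komiyama22} and \citet{Degenne23}. The main point is that this bound can be attained although patients cannot be reassigned. It rests on the following lemma.

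\begin{lemma}\label{lem:key}
Under an STS, $\EE_\Theta[M_n/L_n(\Theta)]\leq e^{h+C\sqrt n}$ for every $\Theta\in\cM$.
\end{lemma}

Applied under the null, the lemma shows that $P_n$ is a $p$-value. Applied under an alternative, it gives \eqref{eq:moment}. Its left-hand side is the integral of $\max_{g\in G}e^{\ip{g}{Z_n}}$ over all histories, a version of the normalizing constant of \citet{Shtarkov87} that the design can influence.

We bound this integral one patient at a time. The vectors $g^{(m)}$ are the iterates of dual averaging \citep{Nesterov09}, so the maximum over $G$ grows almost as $\prod_m\exp\ip{g^{(m)}}{u(A_{m+1},\xi_{m+1})}$. Assigning arm $k$ multiplies the integral of this product by $\Lambda_k(g^{(m)})$. It remains to find an arm for which this factor is at most one.

\begin{lemma}\label{lem:arm}
For $x\in\cM$, let $z(x)=\sum_k\rho_k(x)u(k,x_k)$. Then
\begin{equation}\label{eq:separation}
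\ip{g-\ell(x)}{z(x)}\leq0\qquad\text{for all }g\in G,\ x\in\cM.
\end{equation}
Consequently, $\min_k\Lambda_k(g)\leq1$ for every $g\in G$.
\end{lemma}

The target enters through this lemma. Its proof evaluates $\rho$ at the means whose natural parameters are the first $K$ coordinates of $g$. These need not be close to the empirical means.

The argument is a form of approachability \citep{Blackwell56}. Online learners were used to build sampling rules in the fixed-confidence setting by \citet{Degenne19}, and the form of \eqref{eq:pvalue} follows universal inference \citep{Wasserman20}. The details are in Appendix~\ref{app:sts}.

\section{Choice of the Target Allocation}\label{sec:target}

We now consider a linear hypothesis $\cH_0=V\cap\cM$, where $V$ is a proper subspace of $\RR^K$ containing the constant vectors. The homogeneity test is the case in which $V$ consists of the constant vectors only. Up to scaling, the noncentrality parameter of an allocation $w$ at $x$ is
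\[
\chi_w(x)=\min_{v\in V}\sum_{k=1}^Kw_k(x_k-v_k)^2.
\]
Let $\sigma^2$ be the largest variance of $f_\theta$ for $\theta\in I$. For an interval $J\subseteq I$, let $\sigma_J^2$ be the smallest variance for $\theta\in J$. For Gaussian arms, $\sigma_J=\sigma$.

\subsection{The Tymofyeyev Allocation}

For the homogeneity test with Gaussian arms and distinct means, the maximizer of $\chi_w(x)$ puts weight $1/2$ on the best arm and $1/2$ on the worst. For Bernoulli arms, the allocation of \citet{Tymofyeyev07}, in the unconstrained form used by \citet{Yagouti26}, weights these two arms in proportion to $\sqrt{x_k(1-x_k)}$. We call both the Tymofyeyev allocation. Write
\[
\mathrm{gap}(\Theta)=\min_{i\neq j}|\theta_i-\theta_j|,\qquad
\mathrm{sd}(\Theta)^2=\frac1{K^2}\sum_{i<j}(\theta_i-\theta_j)^2 .
\]

\begin{proposition}\label{prop:tymo}
Consider the homogeneity test with $K\geq3$. Take any sequence of trials such that, under every $x\in\cM$ with distinct coordinates, $N_n/n$ converges in probability to the Tymofyeyev allocation.
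\begin{enumerate}[label=(\roman*)]
\item For Gaussian arms and all $\Theta\in\cM$, $a>0$,
\[
\cE(\Theta,a)\leq\frac12\Big(\frac{\mathrm{gap}(\Theta)}{2\sigma}-\sqrt{2a}\Big)_+^2 .
\]
Equal allocation with the chi-square test attains $\frac12\big(\mathrm{sd}(\Theta)/\sigma-\sqrt{2a}\big)_+^2$. This is never smaller than the bound above, and it is strictly larger whenever it is positive.
\item For Bernoulli arms and all $\Theta\in\cM$, $a>0$,
\[
\cE(\Theta,a)\leq\min_{i\neq j}\ \min_{c\in I}\ \tfrac12\big\{d(c,\theta_i)+d(c,\theta_j)\big\}.
\]
In particular, the exponent is zero as soon as two arms have the same mean.
\end{enumerate}
\end{proposition}

The hypothesis is the consistency property given for RTS-FE in Theorem~5.2 of \citet{Yagouti26}. So a loss of power like the one they observe at moderate sample sizes is also present in the exponents, and no choice of final test removes it. The reason is that a deviation of subexponential probability can make any two arms look like the extreme ones, after which the others receive too few patients to correct the mistake.

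\subsection{A Compound Target}

\begin{definition}
For $\tau>0$ and $\zeta\geq0$, let
\begin{equation}\label{eq:dt}
\rho^{\tau,\zeta}(x)=\argmax_{w\in\Delta_K}\Big\{\tau\log\big(\zeta+\chi_w(x)\big)+\sum_{k=1}^K\log w_k\Big\}.
\end{equation}
If $\zeta=0$ and $x\in V$, we take the uniform allocation.
\end{definition}

For $\zeta=0$, this is an instance of the DT-optimality criterion, which \citet{Atkinson08} proposed as a compromise between model discrimination and estimation. Here it will turn out to be optimal for power alone. For a set of arms $S\subseteq[K]$, let
\[
R_S(\Theta)=\min_{v\in V}\sum_{k\in S}(\theta_k-v_k)^2
\]
be the part of the departure from $\cH_0$ that is visible on these arms.

\begin{proposition}\label{prop:dt}
The target $\rho=\rho^{\tau,\zeta}$ is well defined and gives each arm a proportion at least $1/(K+\tau)$. For all $\Theta\in\cM$ and $S\subseteq[K]$,
\begin{equation}\label{eq:dtbound}
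r_\rho\Big(\Theta,\frac{|S|}\tau\Big)\geq\frac1{2\sigma^2}\Big(\frac{R_S(\Theta)}{K+\tau}-\frac{|S|\,\zeta}\tau\Big).
\end{equation}
If $\zeta>0$, the target is infinitely differentiable on $\RR^K$.
\end{proposition}

With $\zeta=0$, a single STS therefore attains
\[
\cE(\Theta,a)\geq\max_{S\subseteq[K]}\Big\{\frac{R_S(\Theta)}{2\sigma^2(K+\tau)}-\frac{|S|\,a}{\tau}\Big\}
\]
for all $\Theta$ and $a$. A small $\zeta>0$ replaces $a$ by $a+\zeta/(2\sigma^2)$ in this bound and makes Remark~\ref{rem:efficiency} applicable.

\subsection{Minimal Sample Size}

Fix an integer $q\leq K$ and $R>0$. We consider the alternatives that are visible on some unknown set of at most $q$ arms,
\[
\cH_1=\Big\{\Theta\in\cM:\ \max_{|S|\leq q}R_S(\Theta)\geq R\Big\}.
\]
Let $n^*(\alpha,\beta)$ be the smallest $n$ for which some RAR procedure and some test have level $\alpha$ on $\cH_0$ and power at least $1-\beta$ on $\cH_1$. The lower bounds use a symmetry condition.

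\begin{description}
\item[Condition C] There are signs $\epsilon\in\{-1,1\}^K$ and a random set $S$ of $q$ arms such that $\PP(k\in S)=q/K$ for every $k$ and, almost surely, $\sum_{k\in S}\epsilon_kv_k=0$ for all $v\in V$.
\end{description}

\begin{theorem}[Minimal sample size]\label{thm:size}
Let $\alpha,\beta\in(0,1/2)$ with $\min(\alpha,\beta)\to0$, all other quantities being fixed.
\begin{enumerate}[label=(\roman*)]
\item An STS with target $\rho^{\tau,0}$ and a suitable $\tau$ gives
\[
n^*(\alpha,\beta)\leq(1+o(1))\,\frac{\sigma^2\big(\sqrt q\,z_\alpha+\sqrt K\,z_\beta\big)^2}{R}.
\]
\item If Condition C holds and $J\subseteq I$ is a closed interval of length $2\sqrt{R/q}$, then
\[
n^*(\alpha,\beta)\geq(1-o(1))\,\frac{\sigma_J^2\big(\sqrt q\,z_\alpha+\sqrt K\,z_\beta\big)^2}{R}.
\]
\item Under the assumptions of (ii), with Gaussian arms, a design whose arm sizes are fixed in advance needs $n\geq\sigma^2K(z_\alpha+z_\beta)^2/R$.
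\end{enumerate}
\end{theorem}

For Gaussian arms, the bounds (i) and (ii) coincide. When $z_\alpha$ and $z_\beta$ are of the same order, the proof takes $\tau\sim\sqrt{qK}\,z_\alpha/z_\beta$.

\begin{corollary}[Homogeneity test]\label{cor:homog}
Test homogeneity against $\max_k\theta_k-\min_k\theta_k\geq\delta$, in the regime of Theorem~\ref{thm:size}. Let $\kappa_K=\sqrt{\lfloor K/2\rfloor}+\sqrt{\lceil K/2\rceil}$. Let $J\subseteq I$ be a closed interval of length $\delta$ if $K$ is even, and $2\delta$ if $K$ is odd. Then
\[
(1-o(1))\,\frac{\sigma_J^2(2z_\alpha+\kappa_Kz_\beta)^2}{\delta^2}
\ \leq\ n^*(\alpha,\beta)\ \leq\
(1+o(1))\,\frac{\sigma^2(2z_\alpha+\sqrt{2K}z_\beta)^2}{\delta^2}.
\]
\end{corollary}

For even $K$ we have $\kappa_K=\sqrt{2K}$. For odd $K\geq3$ we have $2K/\kappa_K^2=2K/(K+\sqrt{K^2-1})<1.03$. For Bernoulli arms and $J$ centered at $1/2$, the ratio $\sigma_J^2/\sigma^2$ is $1-\delta^2$ for even $K$ and $1-4\delta^2$ for odd $K$. Table~\ref{tab:ratio} evaluates the formulas for $\alpha=\beta$.

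\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
$K$ & 2 & 3 & 4 & 6 & 10 & $\to\infty$\\
\midrule
Best adaptive trial & 1 & 0.81--0.83 & 0.73 & 0.62 & 0.52 & 0.25\\
Extreme arms known & 1 & 0.67 & 0.50 & 0.33 & 0.20 & 0\\
\bottomrule
\end{tabular}
\caption{Sample size relative to $2K\sigma^2(z_\alpha+z_\beta)^2/\delta^2$, the bound for fixed allocations, for Gaussian arms in the limit $\alpha=\beta\to0$.}
\label{tab:ratio}
\end{table}

\begin{example}[Separation by the sum of squares]
For the homogeneity test with $K$ even, Condition~C holds for every even $q$. With $q=K$, the alternative is a lower bound on the usual between-arm sum of squares. For Gaussian arms the minimal sample size is then equivalent to $\sigma^2K(z_\alpha+z_\beta)^2/R$, which is that of equal allocation. In the worst case, adaptation thus helps only against departures that are visible on a proper subset of the arms.
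\end{example}

\begin{example}[Interaction in a factorial trial]
Let the arms be the $K$ combinations of two factors, each with an even number of levels, and let $V$ be the additive model. On a rectangle $S=\{i,i'\}\times\{j,j'\}$ we have $R_S=(\theta_{ij}-\theta_{ij'}-\theta_{i'j}+\theta_{i'j'})^2/4$, and $R_S=0$ on all other sets of at most four arms. Give balanced signs to the levels of each factor and let $\epsilon$ be their product. Drawing two levels of opposite signs for each factor verifies Condition~C with $q=4$. For Gaussian arms and $I$ of length at least $\delta/2$, the minimal sample size for detecting an interaction contrast of size $\delta$ is therefore equivalent to $4\sigma^2(2z_\alpha+\sqrt Kz_\beta)^2/\delta^2$.
\end{example}

\section{Conclusion}

For convex power profiles, nothing is lost by restricting attention to target allocations. Every adaptive trial is limited by the profile of some target, and every such profile is attained by a safeguarded design. This makes it possible to compare targets by the power they deliver. For the Gaussian homogeneity test, the comparison favors equal allocation over the maximizer of the noncentrality parameter, and it identifies a compound target that is minimax.

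The results have three limits. First, non-convex profiles, such as a requirement at one level only, are not characterized in general; Theorem~\ref{thm:size} settles the single-level problem by a separate lower bound, which leaves a gap of up to $3\%$ for odd $K$. Second, the results concern small error probabilities. The remainder in \eqref{eq:moment} can matter at conventional levels, and we have run no simulations. Third, we have not studied how to compute the projection in \eqref{eq:rule} efficiently.

\appendix

\section{Supporting Proofs for STS}\label{app:sts}

Let $B$ be the convex hull of $\{\ell(\Theta)+t\iota:\Theta\in\cM,\ 0\leq t\leq\bar d\}$. It is compact, contains $G$, and depends on neither $\rho$ nor $\cH_0$. Define
\[
F(y)=\max_{k\in[K]}\max_{g\in B}e^{\ip{g}{u(k,y)}} .
\]
If $\eta(I)=[\eta_-,\eta_+]$, then $F(y)$ is at most a constant times $e^{\eta_-y}+e^{\eta_+y}$. By Condition~A, the following constants are finite:
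\begin{equation}\label{eq:C}
c_1=\int(1+y^2)F(y)\,d\nu(y),\qquad c_2=\frac12\max_{g\in B}|g|^2,\qquad C=1+2c_1+c_2 .
\end{equation}
We use two identities that hold under any RAR procedure. For a non-negative function $\varphi$, which may depend on $\cF_m$,
\begin{equation}\label{eq:onestep}
\EE_\Theta\Big[\frac{\varphi(A_{m+1},\xi_{m+1})}{L_{m+1}(\Theta)}\,\Big|\,\cF_m\Big]
=\frac1{L_m(\Theta)}\sum_{k=1}^Kp_{m,k}\int\varphi(k,y)\,d\nu(y).
\end{equation}
For $x,\Theta\in\cM$,
\begin{equation}\label{eq:llr}
\log\frac{L_n(x)}{L_n(\Theta)}=nD_{N_n/n}(x,\Theta)+\sum_{t=1}^n\big(\eta(x_{A_t})-\eta(\theta_{A_t})\big)(\xi_t-x_{A_t}).
\end{equation}
Under $\PP_x$, the last sum is a centered martingale with variance $O(n)$.

\subsection{Proof of Theorem~\ref{thm:power}}

\begin{proof}[Proof of Lemma~\ref{lem:arm}]
We have $\ip{\ell(x)-\ell(\Theta)}{u(k,x_k)}=d(x_k,\theta_k)$ and $\ip{\iota}{z(x)}=1$. For a vector $g$ of the form \eqref{eq:gen}, this gives
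\[
(1+s)\ip{g-\ell(x)}{z(x)}=r_\rho(\Theta,s)-D_{\rho(x)}(x,\Theta)-sD_{\rho(x)}(x,\Theta_0),
\]
which is non-positive by \eqref{eq:r}. For fixed $x$, inequality \eqref{eq:separation} defines a closed half-space of vectors $g$. It therefore holds on all of $G$.

Now fix $g\in G$. Its first $K$ coordinates belong to the interval $\eta(I)$, so there is $x\in\cM$ with $\eta(x_k)=g_k$ for all $k$. For this $x$,
\[
\ip{g-\ell(x)}{u(k,x_k)}=g_{K+k}+\psi(g_k)=\log\Lambda_k(g).
\]
Inequality \eqref{eq:separation} becomes $\sum_k\rho_k(x)\log\Lambda_k(g)\leq0$. Hence $\Lambda_k(g)\leq1$ for some $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
\textbf{Step 1. Before the switch.}
Since $M_0=\bar L_0=1$ and $h\geq0$, the definition of $T$ gives $M_{T-1}\leq e^h\bar L_{T-1}$. Also, $M_T\leq M_{T-1}F(\xi_T)$. The process $\bar L_m/L_m(\Theta)$ is an average of likelihood ratios, so it has mean one under $\PP_\Theta$. By \eqref{eq:onestep},
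\begin{equation}\label{eq:step1}
\EE_\Theta\Big[\frac{M_T}{L_T(\Theta)}\Big]
\leq e^h\sum_{m=1}^n\EE_\Theta\Big[\frac{\bar L_{m-1}F(\xi_m)}{L_m(\Theta)}\Big]
\leq nc_1e^h\leq e^{h+(1+c_1)\sqrt n}.
\end{equation}

\textbf{Step 2. A smoothed maximum.}
For $z\in\RR^{2K}$, let
\[
\Phi(z)=\max_{g\in G}\Big\{\ip gz-\frac{\sqrt n}2|g|^2\Big\}.
\]
The maximizer is $\Pi(z/\sqrt n)$. Moreover, $\Phi(0)\leq0$ and $\max_{g\in G}\ip gz\leq\Phi(z)+c_2\sqrt n$.

Let $u=u(k,y)$, $g=\Pi(z/\sqrt n)$ and $g'=\Pi((z+u)/\sqrt n)$. Using $g'$ as a candidate in the maximum that defines $\Phi(z)$, we get $\Phi(z+u)-\Phi(z)\leq\ip{g'}u$. The projection is $1$-Lipschitz, so
\[
\ip{g'-g}u\leq\frac{|u|^2}{\sqrt n}=\frac{1+y^2}{\sqrt n}.
\]
The inequality $e^{t'}\leq e^t+(t'-t)e^{t'}$, valid for all real $t,t'$, now yields
\[
e^{\Phi(z+u)-\Phi(z)}\leq e^{\ip{g'}u}\leq e^{\ip gu}+\frac{(1+y^2)F(y)}{\sqrt n}.
\]
Integrating over $y$,
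\begin{equation}\label{eq:step2}
\int e^{\Phi(z+u(k,y))}\,d\nu(y)\leq e^{\Phi(z)}\Big(\Lambda_k\big(\Pi(z/\sqrt n)\big)+\frac{c_1}{\sqrt n}\Big).
\end{equation}

\textbf{Step 3. After the switch.}
For $T\leq m\leq n$, put $W_m=e^{\Phi(Z_m-Z_T)}L_T(\Theta)/L_m(\Theta)$. Then $W_T\leq1$. For $m<n$, on the event $\{T\leq m\}$, relations \eqref{eq:onestep}, \eqref{eq:step2} and \eqref{eq:rule} give
\[
\EE_\Theta[W_{m+1}\mid\cF_m]\leq\Big(1+\frac{c_1}{\sqrt n}\Big)W_m .
\]
Hence $\EE_\Theta[W_n\mid\cF_T]\leq e^{c_1\sqrt n}$. Finally,
\[
\log M_n\leq\log M_T+\max_{g\in G}\ip g{Z_n-Z_T}\leq\log M_T+\Phi(Z_n-Z_T)+c_2\sqrt n,
\]
so that $M_n/L_n(\Theta)\leq e^{c_2\sqrt n}\,W_n\,M_T/L_T(\Theta)$. Conditioning on $\cF_T$ and using \eqref{eq:step1} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Write $H=h+C\sqrt n$. Let $\Theta_0\in\cH_0$ and $0<\alpha<1$. If $P_n\leq\alpha$, then $M_n/L_n(\Theta_0)\geq e^H/\alpha$. By Lemma~\ref{lem:key} and Markov's inequality, this has $\PP_{\Theta_0}$-probability at most $\alpha$. So $P_n$ is a $p$-value.

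For any $\Theta$ and $s$, definition \eqref{eq:M} gives $M_n^{1+s}\geq L_n(\Theta)L_n(\cH_0)^se^{nr_\rho(\Theta,s)}$. Therefore
\[
P_n^s\leq e^{sH}\Big(\frac{L_n(\cH_0)}{M_n}\Big)^s\leq e^{sH-nr_\rho(\Theta,s)}\,\frac{M_n}{L_n(\Theta)} ,
\]
and Lemma~\ref{lem:key} gives \eqref{eq:moment}. By Markov's inequality, $\PP_\Theta(P_n>e^{-na})\leq e^{nsa}\EE_\Theta[P_n^s]$. If $h=o(n)$, we obtain $\cE(\Theta,a)\geq r_\rho(\Theta,s)-sa$ for every $s\geq0$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:converse} and~\ref{thm:main} and of Corollary~\ref{cor:minimax}}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Fix $x\in\cM$. Since $\Delta_K$ is compact, the laws of $N_n/n$ under $\PP_x$ converge weakly along a subsequence. Let $w=\rho(x)$ be a point in the support of the limit. If $N_n/n$ converges in probability to a constant, $w$ is that constant. If the assignments ignore the responses, these laws do not depend on $x$, and we use the same subsequence and the same $w$ for every $x$. From now on, $n$ belongs to the subsequence.

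Let $\Theta\in\cM$ and $a>D_w(x,\cH_0)$. Choose $\Theta_0\in\cH_0$ with $D_w(x,\Theta_0)=D_w(x,\cH_0)$, and let $0<\varepsilon<a-D_w(x,\Theta_0)$. Define the event
\[
\Omega_n=\Big\{\log\frac{L_n(x)}{L_n(\Theta')}\leq n\big(D_w(x,\Theta')+\varepsilon\big)\ \text{ for }\Theta'\in\{\Theta_0,\Theta\}\Big\}.
\]
By the portmanteau theorem, the $\PP_x$-probability that $N_n/n$ lies in a given open neighborhood of $w$ has a positive lower limit. The martingale in \eqref{eq:llr} is $o_p(n)$. Hence there is $c>0$ such that $\PP_x(\Omega_n)\geq2c$ for large $n$.

A change of measure to $\Theta_0$ gives
\[
\PP_x\big(\Omega_n,\ P_n\leq e^{-na}\big)\leq e^{n(D_w(x,\Theta_0)+\varepsilon)}e^{-na}\longrightarrow0 .
\]
A change of measure to $\Theta$ then gives, for large $n$,
\[
\PP_\Theta\big(P_n>e^{-na}\big)\geq e^{-n(D_w(x,\Theta)+\varepsilon)}\,\PP_x\big(\Omega_n,\ P_n>e^{-na}\big)\geq c\,e^{-n(D_w(x,\Theta)+\varepsilon)} .
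\]
As $\cE$ is a lower limit, a bound along a subsequence suffices, and $\cE(\Theta,a)\leq D_w(x,\Theta)+\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $b\leq b_\rho$, then $b$ is attainable by Theorem~\ref{thm:power}. Conversely, let $b$ be attained by a sequence of trials, and let $\rho$ be given by Theorem~\ref{thm:converse}. Fix $\Theta$ and $a>0$. Since $b(\Theta,\cdot)$ is convex and non-increasing, it has a subgradient $-s\leq0$ at $a$. For every $x\in\cM$ and every $a'>D_{\rho(x)}(x,\cH_0)$,
\[
D_{\rho(x)}(x,\Theta)\geq\cE(\Theta,a')\geq b(\Theta,a')\geq b(\Theta,a)-s(a'-a).
\]
Let $a'$ decrease to $D_{\rho(x)}(x,\cH_0)$ and take the infimum over $x$. This gives $r_\rho(\Theta,s)-sa\geq b(\Theta,a)$, so $b_\rho(\Theta,a)\geq b(\Theta,a)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Let $\Gamma$ be the right-hand side of \eqref{eq:minimax}. The extrema are attained, by continuity and compactness. If $\rho(x)$ is a maximizing $w$ for every $x$, then $r_\rho(\Theta,s)\geq\Gamma$ for all $\Theta\in\cH_1$. By \eqref{eq:moment} with $h=o(n)$, the lower limit of the left-hand side is at least $\Gamma$.

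Conversely, suppose that $\sup_{\Theta\in\cH_1}\EE_\Theta[P_n^s]\leq e^{-n\Gamma'}$ for some trials of infinitely many sizes $n$. Along these sizes, Markov's inequality gives $\cE(\Theta,a)\geq\Gamma'-sa$ on $\cH_1$. By Theorem~\ref{thm:converse}, there is a target $\rho$ such that
\[
\Gamma'\leq D_{\rho(x)}(x,\cH_1)+sD_{\rho(x)}(x,\cH_0)\qquad\text{for all }x\in\cM .
\]
Hence $\Gamma'\leq\Gamma$. If the assignments ignore the responses, $\rho$ is constant, and the same inequality bounds $\Gamma'$ by the max--min value.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:preserve}}

\begin{proof}
Run the base design for $n$ patients under $\Theta$, coupled with the STS so that the two agree up to time $T$. Each $S_{m,k}-N_{m,k}\theta_k$ is a martingale with variance $O(m)$. Doob's inequality and the tracking assumption give
\[
\max_{m\leq n}|Z_m-m\,z(\Theta)|=O_p(\sqrt n)+o_p(h_n)=o_p(h_n).
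\]
By \eqref{eq:separation} with $x=\Theta$,
\[
\log\frac{M_m}{L_m(\Theta)}=\max_{g\in G}\ip{g-\ell(\Theta)}{Z_m}\leq\mathrm{diam}(B)\,|Z_m-m\,z(\Theta)| .
\]
Next, the cube $(1-1/n)\Theta+\cM/n$ is contained in $\cM$ and has relative volume $n^{-K}$. The map $\ell$ is Lipschitz on $\cM$. Restricting the average $\bar L_m$ to this cube gives, for a constant $c$,
\[
\log\frac{L_m(\Theta)}{\bar L_m}\leq K\log n+\frac{c\,|Z_m|}n .
\]
Since $\max_{m\leq n}|Z_m|=O_p(n)$, the two bounds show that $M_m\leq e^{h_n}\bar L_m$ for all $m\leq n$, with probability tending to one. On this event $T=n$ and the two designs produce the same data.
\end{proof}

\section{Supporting Proofs for the Choice of the Target}\label{app:target}

Let $\mathrm{var}(\theta)$ be the variance of $f_\theta$. In an exponential family, $\eta'(\theta)=1/\mathrm{var}(\theta)$ and $d(x,\theta)=\int_x^\theta(t-x)/\mathrm{var}(t)\,dt$. Consequently,
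\begin{align}
d(x,\theta)&\geq\frac{(x-\theta)^2}{2\sigma^2}&&\text{for }x,\theta\in I,\label{eq:klow}\\
d(x,\theta)&\leq\frac{(x-\theta)^2}{2\sigma_J^2},\qquad|\eta(x)-\eta(\theta)|\leq\frac{|x-\theta|}{\sigma_J^2}&&\text{for }x,\theta\in J.\label{eq:kup}
\end{align}

\subsection{Proof of Proposition~\ref{prop:tymo}}

\begin{proof}
By Theorem~\ref{thm:converse}, implication \eqref{eq:converse} holds with the Tymofyeyev allocation at every $x$ with distinct coordinates.

(i) Choose $i\neq j$ with $\theta_i-\theta_j=\mathrm{gap}(\Theta)$, and let $c=(\theta_i+\theta_j)/2$. Take $t$ with $0\leq t\leq\mathrm{gap}(\Theta)/2$ and $t<\sigma\sqrt{2a}$. Consider points $x\in\cM$ with distinct coordinates, largest coordinate $x_i$ and smallest coordinate $x_j$, such that $(x_i,x_j)\to(c+t,c-t)$. Along these points,
\[
D_{\rho(x)}(x,\cH_0)\to\frac{t^2}{2\sigma^2}<a,\qquad
D_{\rho(x)}(x,\Theta)\to\frac{(\mathrm{gap}(\Theta)/2-t)^2}{2\sigma^2}.
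\]
The bound follows from \eqref{eq:converse} by letting $t$ approach $\min\{\mathrm{gap}(\Theta)/2,\sigma\sqrt{2a}\}$.

With equal arm sizes (up to rounding), the chi-square statistic has the law of $|\mu_n+Y|^2$, where $Y$ is standard normal in $\RR^{K-1}$ and $|\mu_n|/\sqrt n\to\mathrm{sd}(\Theta)/\sigma$. Since $\PP(|Y|>t)=e^{-t^2/2+o(t^2)}$, the critical value at level $e^{-na}$ is $2na(1+o(1))$. By the triangle inequality, acceptance requires $|Y|\geq\sqrt n\,(\mathrm{sd}(\Theta)/\sigma-\sqrt{2a}-o(1))$. This gives the stated exponent.

Finally, ordering the means shows that $\mathrm{sd}(\Theta)^2\geq\mathrm{gap}(\Theta)^2(K^2-1)/12\geq\frac23\mathrm{gap}(\Theta)^2$. Thus $\mathrm{sd}(\Theta)>\mathrm{gap}(\Theta)/2$ unless $\Theta$ is constant.

(ii) Fix $i\neq j$ and $c\in I$. Let $x\to(c,\dots,c)$ through points with distinct coordinates and extreme arms $i$ and $j$. The weights of these two arms tend to $1/2$. So $D_{\rho(x)}(x,\cH_0)\to0$ and $D_{\rho(x)}(x,\Theta)\to\frac12\{d(c,\theta_i)+d(c,\theta_j)\}$, and \eqref{eq:converse} applies.
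\end{proof}

\subsection{Proof of Proposition~\ref{prop:dt}}

\begin{proof}
Fix $x$, and suppose first that $\zeta>0$ or $x\notin V$. The function $w\mapsto\chi_w(x)$ is a minimum of linear functions, so it is concave, and it is bounded on $\Delta_K$. The objective in \eqref{eq:dt} is therefore finite and strictly concave in the relative interior of $\Delta_K$, and it tends to $-\infty$ at the boundary. It has a unique maximizer $w$, and all $w_k$ are positive.

For positive weights, the weighted least squares fit $\hat v\in V$ is unique and smooth in $(w,x)$, and $\partial\chi_w(x)/\partial w_k=(x_k-\hat v_k)^2$. Put $\gamma=(\zeta+\chi_w(x))/\tau>0$. The first-order condition says that $1/w_k+(x_k-\hat v_k)^2/\gamma$ does not depend on $k$. Averaging with the weights $w_k$ identifies its value:
\begin{equation}\label{eq:foc}
\frac1{w_k}+\frac{(x_k-\hat v_k)^2}\gamma=K+\frac{\chi_w(x)}\gamma\leq K+\tau\qquad\text{for all }k .
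\end{equation}
In particular $w_k\geq1/(K+\tau)$. Write $\theta_k-\hat v_k=(\theta_k-x_k)+(x_k-\hat v_k)$. The Cauchy--Schwarz inequality and \eqref{eq:foc} give
\begin{equation}\label{eq:cs}
(\theta_k-\hat v_k)^2\leq(K+\tau)\big\{w_k(\theta_k-x_k)^2+\gamma\big\}.
\end{equation}
In the remaining case, $\zeta=0$ and $x\in V$, we have $w_k=1/K$, and \eqref{eq:cs} holds with $\hat v=x$ and $\gamma=0$.

Sum \eqref{eq:cs} over $k\in S$. By \eqref{eq:klow}, $\sum_kw_k(\theta_k-x_k)^2\leq2\sigma^2D_w(x,\Theta)$ and $\chi_w(x)\leq2\sigma^2D_w(x,\cH_0)$. Hence
\[
\frac{R_S(\Theta)}{K+\tau}\leq2\sigma^2\Big\{D_w(x,\Theta)+\frac{|S|}\tau D_w(x,\cH_0)\Big\}+\frac{|S|\,\zeta}\tau .
\]
Taking the infimum over $x\in\cM$ proves \eqref{eq:dtbound}.

If $\zeta>0$, the objective is smooth in $(w,x)$ for positive $w$ and all $x\in\RR^K$, and its Hessian in $w$ is negative definite. The implicit function theorem shows that the maximizer is smooth in $x$.
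\end{proof}

\subsection{Proofs of Theorem~\ref{thm:size} and Corollary~\ref{cor:homog}}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
(i) Fix $\varepsilon>0$ and let $n=\lceil(1+\varepsilon)\sigma^2(\sqrt qz_\alpha+\sqrt Kz_\beta)^2/R\rceil$, which tends to infinity. Take $h=n^{2/3}$ and put
\[
H=h+C\sqrt n,\qquad X=\log(1/\alpha)+H,\qquad Y=\log(1/\beta)+H,\qquad\tau=\sqrt{qKX/Y}.
\]
Run an STS with target $\rho^{\tau,0}$, recalling that $C$ does not depend on the target, and reject if $P_n\leq\alpha$. This test has level $\alpha$.

Let $\Theta\in\cH_1$, choose $S$ with $|S|\leq q$ and $R_S(\Theta)\geq R$, and set $s=|S|/\tau$. By \eqref{eq:moment} and \eqref{eq:dtbound},
\[
\PP_\Theta(P_n>\alpha)\leq\alpha^{-s}\EE_\Theta[P_n^s]\leq\exp\Big\{-\frac{nR}{2\sigma^2(K+\tau)}+\frac{qX}\tau+H\Big\}.
\]
This is at most $\beta$ provided that
\[
\frac{nR}{2\sigma^2}\geq(K+\tau)\Big(Y+\frac{qX}\tau\Big)=\big(\sqrt{qX}+\sqrt{KY}\big)^2 .
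\]
The difference $\sqrt{2\log(1/\alpha)}-z_\alpha$ is bounded on $(0,1/2)$, and $H=o(n)$. So $\sqrt{2X}\leq z_\alpha+o(\sqrt n)$ and $\sqrt{2Y}\leq z_\beta+o(\sqrt n)$. The last display therefore holds eventually. As $\varepsilon$ is arbitrary, (i) follows.

(ii) Consider a test of level $\alpha$ and power $1-\beta$ based on $n$ patients. Let $\theta^\circ$ be the center of $J$ and $\omega=\sqrt{R/q}$. Put $t_\alpha=(\sigma_Jz_\alpha-\sigma)_+$ and $t_\beta=(\sigma_Jz_\beta-\sigma)_+$. We claim that
\begin{equation}\label{eq:lower}
\sqrt n\,\omega>t_\alpha+\sqrt{K/q}\;t_\beta ,
\end{equation}
which implies (ii). If \eqref{eq:lower} fails, there is $t\in[0,\omega]$ with
\[
\sqrt n\,t\leq t_\alpha\qquad\text{and}\qquad\sqrt n\,\sqrt{q/K}\,(\omega-t)\leq t_\beta .
\]
Let $x_k=\theta^\circ+t\epsilon_k$. Apply Lemma~\ref{lem:mixture} to the rejection event, with $\pi$ the point mass at $(\theta^\circ,\dots,\theta^\circ)\in\cH_0$. It shows that the test rejects with $\PP_x$-probability less than $1/2$.

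Next, draw $S$ as in Condition~C. Let $\theta_k=\theta^\circ+\omega\epsilon_k$ for $k\in S$, and $\theta_k=x_k$ otherwise. Since $V$ contains the constants and $\sum_{k\in S}\epsilon_kv_k=0$ on $V$,
\[
R_S(\Theta)=\min_{v\in V}\sum_{k\in S}(\omega\epsilon_k-v_k)^2=q\omega^2=R .
\]
So $\Theta\in\cH_1$. Its law $\pi$ satisfies $\int(\theta_k-x_k)^2d\pi=(q/K)(\omega-t)^2$ for every $k$. Lemma~\ref{lem:mixture}, applied to the acceptance event, shows that the test also accepts with $\PP_x$-probability less than $1/2$. This is a contradiction.

(iii) Let the arm sizes $N_{n,k}$ be fixed. Averaging over the random set of Condition~C gives a set $S$ in its support with $\sum_{k\in S}N_{n,k}\leq qn/K$. Compare the null $(\theta^\circ,\dots,\theta^\circ)$ with the alternative that equals $\theta^\circ+\omega\epsilon_k$ on $S$ and $\theta^\circ$ elsewhere. The Neyman--Pearson lemma gives
\[
(z_\alpha+z_\beta)^2\leq\frac{\omega^2}{\sigma^2}\sum_{k\in S}N_{n,k}\leq\frac{nR}{K\sigma^2}.\qedhere
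\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:homog}]
For the homogeneity test, $R_{\{i,j\}}(\Theta)=(\theta_i-\theta_j)^2/2$. The alternative is therefore $\cH_1$ with $q=2$ and $R=\delta^2/2$, and the upper bound is Theorem~\ref{thm:size}(i).

Give the sign $\epsilon_k=1$ to $K_+=\lceil K/2\rceil$ arms and $\epsilon_k=-1$ to the other $K_-=\lfloor K/2\rfloor$ arms. Draw $i$ uniformly from the first group and $j$ uniformly from the second. If $K$ is even, $S=\{i,j\}$ satisfies Condition~C, and Theorem~\ref{thm:size}(ii) applies.

Let $K$ be odd, and keep the notation $\theta^\circ,t_\alpha,t_\beta$ of the previous proof. Suppose that a test of level $\alpha$ and power $1-\beta$ exists with $\sqrt n\,\delta\leq2t_\alpha+\kappa_Kt_\beta$. Choose $t\in[0,\delta/2]$ such that $\sqrt n\,t\leq t_\alpha$ and $\sqrt n\,\lambda\leq t_\beta$, where $\lambda=(\delta-2t)/\kappa_K$. Let $x_k=\theta^\circ+t\epsilon_k$. Obtain $\Theta$ from $x$ by raising arm $i$ by $\lambda\sqrt{K_+}$ and lowering arm $j$ by $\lambda\sqrt{K_-}$. Then $\theta_i-\theta_j=\delta$, $\Theta\in J^K$, and the law $\pi$ of $\Theta$ satisfies $\int(\theta_k-x_k)^2d\pi=\lambda^2$ for every $k$. As before, Lemma~\ref{lem:mixture} shows that rejection and acceptance both have $\PP_x$-probability less than $1/2$. Hence $\sqrt n\,\delta>2t_\alpha+\kappa_Kt_\beta$, which gives the lower bound.
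\end{proof}

\section{Technical Lemma}

\begin{lemma}\label{lem:mixture}
Consider any RAR procedure and an interval $J\subseteq I$. Let $x\in J^K$, and let $\pi$ be a finitely supported distribution on $J^K$ with $\int(\theta_k-x_k)^2d\pi(\Theta)\leq\lambda^2$ for every $k$, where $\lambda\geq0$. Let $\Omega\in\cF_n$ and $\varepsilon\in(0,1/2)$ satisfy $\int\PP_\Theta(\Omega)\,d\pi(\Theta)\leq\varepsilon$. If $\sqrt n\,\lambda\leq(\sigma_Jz_\varepsilon-\sigma)_+$, then $\PP_x(\Omega)<1/2$.
\end{lemma}

\begin{proof}
If $\lambda=0$, then $\pi$ is the point mass at $x$ and the claim is immediate. Let $\lambda>0$, and put $\mu=\sqrt n\lambda/\sigma_J$ and $c=\sigma/\sigma_J$. The assumption reads $\mu+c\leq z_\varepsilon$. Suppose that $p:=\PP_x(\Omega)\geq1/2$.

Integrate \eqref{eq:llr} with respect to $\pi$ and use \eqref{eq:kup}. This gives
\[
\int\log\frac{L_n(\Theta)}{L_n(x)}\,d\pi(\Theta)\geq-\frac{\mu^2}2+U,\qquad U=\sum_{t=1}^n\gamma_{A_t}(\xi_t-x_{A_t}),
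\]
where $\gamma_k=\int(\eta(\theta_k)-\eta(x_k))\,d\pi$ satisfies $|\gamma_k|\leq\lambda/\sigma_J^2$. Under $\PP_x$, the variable $U$ is centered and has variance at most $n\sigma^2\lambda^2/\sigma_J^4=c^2\mu^2$. By the Cauchy--Schwarz inequality,
\[
\EE_x[U\mid\Omega]=\frac{\mathrm{Cov}_x(U,\mathbf 1_\Omega)}p\geq-c\mu\sqrt{\frac{1-p}p}\geq-c\mu .
\]
Apply Jensen's inequality, first over $\pi$ and then conditionally on $\Omega$:
\[
\varepsilon\geq\EE_x\Big[\mathbf 1_\Omega\int\frac{L_n(\Theta)}{L_n(x)}\,d\pi(\Theta)\Big]
\geq\EE_x\big[\mathbf 1_\Omega\,e^{-\mu^2/2+U}\big]
\geq\tfrac12e^{-\mu^2/2-c\mu}>\tfrac12e^{-(\mu+c)^2/2}\geq\tfrac12e^{-z_\varepsilon^2/2}.
\]
This contradicts the Gaussian tail bound $\varepsilon\leq\frac12e^{-z_\varepsilon^2/2}$.
\end{proof}

\end{document}
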